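# The limited-memory BFGS method with conjugacy corrections: a counterexample and a convergence theorem without uniform convexity

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Vlček and Lukšan modified the L-BFGS method by recursive corrections of the difference vectors and stated that their algorithm is globally convergent for uniformly convex functions. We show that this statement is false for every memory $m\ge2$. With their correction parameters and Armijo constant at most $0.1$, suitable Wolfe stepsizes lead to a nonstationary limit on a $C^\infty$ uniformly convex function of two variables.

We then prove a convergence theorem which needs only convexity, a Lipschitz continuous gradient and a bounded level set. It applies to the unchanged algorithm if $m=1$, or if its two correction thresholds have a common value greater than $1/2$. The number $1/2$ cannot be lowered uniformly in the line search parameters. The theorem applies to all parameter values once a norm test is made on the newest corrected vector. If this test takes the place of the original safeguard, the error in function values is $O(k^{-1/3})$, with an explicit constant independent of the dimension. In all these cases, strong convexity gives R-linear convergence.

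**Keywords:** Unconstrained minimization, limited-memory methods, the BFGS update, conjugate directions, global convergence, counterexample, rate of convergence

## 1 Introduction

This report deals with the method of Vlček and Lukšan [12] for the problem
$$\min f(x):\ x\in\mathcal R^N,$$
with a continuously differentiable function $f$. The method generates points $x_{k+1}=x_k+s_k$, where $s_k=t_kd_k$, $d_k=-\bar H_kg_k$, $g_k=\nabla f(x_k)$ and $\bar H_k$ is symmetric positive definite. The stepsize $t_k>0$ is any number satisfying the Wolfe conditions
$$f_{k+1}-f_k\le\varepsilon_1t_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\varepsilon_2g_k^Td_k, \tag{1.1}$$
where $f_k=f(x_k)$, $0<\varepsilon_1<1/2$ and $\varepsilon_1<\varepsilon_2<1$. We write
$$y_k=g_{k+1}-g_k,\quad b_k=s_k^Ty_k,\quad \gamma_k=b_k/|y_k|^2,\quad \eta_k=-g_k^Ts_k,$$
so that (1.1) reads $\varepsilon_1\eta_k\le f_k-f_{k+1}$ and $b_k\ge(1-\varepsilon_2)\eta_k$.

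The L-BFGS method [6] builds its matrix from the $m$ latest couples $(s_j,y_j)$. To make consecutive directions conjugate, [12] uses instead $\bar s_0=s_0$, $\bar y_0=y_0$ and
$$\bar s_k=s_k-\alpha_k\bar s_{k-1},\qquad \bar y_k=y_k-\beta_k\bar y_{k-1},\qquad k\ge1. \tag{1.2}$$
Let $\bar b_k=\bar s_k^T\bar y_k$, $\nu_k=|\bar y_k|^2/\bar b_k$ and $\bar B_k=\bar H_k^{-1}$, and let $U_k$ denote the BFGS update with the couple $(\bar s_k,\bar y_k)$. Then $\bar H_0=I$ and
$$\bar H_{k+1}=U_k\circ\cdots\circ U_{k-\tilde m}(\gamma_kI),\qquad \tilde m=\min(k,m-1). \tag{1.3}$$
The choice of $\alpha_k,\beta_k$ is governed by thresholds $0<\delta_1\le\delta_2<1$. As a safeguard, the oldest couple in (1.3) is replaced by $(s_k,y_k)$ if one of its vectors is more than $\Delta$ times as long as the uncorrected one.

Theorem 5.1 of [12] asserts that, for all admissible parameters, the method terminates or $g_k\to0$, provided that
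$$\underline G\,I\preceq\nabla^2f(x)\preceq\overline G\,I,\quad x\in\mathcal R^N,\qquad 0<\underline G\le\overline G<\infty. \tag{1.4}$$
Its proof follows that of Liu and Nocedal [6]. The corrections were developed further in [13], [14]. To our knowledge, the convergence theory of these corrected methods has so far relied on uniform convexity.

For the full BFGS method, convexity suffices by Powell's theorem [11], and Ding, Jin, Yang and Zhou [4] recently derived the rate $O(1/k)$ from the potential function of [1]. Those arguments use the fact that each matrix is an update of its predecessor, which does not hold for (1.3). Limited-memory methods can also be globalized by cautious updating, even without convexity, see Mannel [7]. That approach restricts the scaling and omits couples with small curvature.

We obtain the following results.

* The assertion of [12] fails for all $N\ge2$, $m\ge2$ and $\Delta>1$ if, for example, $\varepsilon_1\le0.1$ and $\delta_2\le0.39$ (Theorem 4.1). This covers the values $m=5$, $\delta_1=10^{-6}$, $\delta_2=0.01$, $\Delta=100$ used in [12].
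* For convex functions with a Lipschitz continuous gradient and a bounded level set, every infinite run with bounded $\nu_k$ satisfies $f_k\to\min f$ and $g_k\to0$ (Theorem 5.1). Boundedness is automatic if $m=1$, if $\delta_1=\delta_2>1/2$, or if corrections with a large ratio $|\bar y_k|/|y_k|$ are cancelled at once. No test on $\bar s_k$ and no lower curvature bound is needed.
* Theorems 6.1 and 6.2 give rates independent of $N$. The first assumes strong convexity and bounded $\nu_k$. The second does not need strong convexity, but assumes that $m=1$ or that cancellation is used instead of replacement.

The idea of monitoring the ratio $|\bar y_k|/|y_k|$ belongs to Vlček and Lukšan, and we claim no novelty for the test itself.

Counterexamples for BFGS-type methods are known for nonconvex functions [2], [3], [8], and for the DFP method also for uniformly convex functions [5]. From Mascarenhas [8] and Dai [2] we borrow the idea of a trajectory that reproduces itself under a linear scaling, with the function constructed afterwards.

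Section 2 contains two comparison lemmas for the BFGS update. The algorithm and the basic properties of its corrections are given in Section 3, and the counterexample in Section 4. Global convergence is proved in Section 5 and the rates are derived in Section 6.

## 2 Comparison of BFGS updates

Let $s,y\in\mathcal R^N$ satisfy $b=s^Ty>0$, and put $\nu=|y|^2/b$. The BFGS update of a symmetric positive definite matrix $H$ is
$$U(H)=(1/b)ss^T+VHV^T,\qquad V=I-(1/b)sy^T.$$
It does not change if $s$ and $y$ are multiplied by the same nonzero number. The matrix $U(H)$ is positive definite and satisfies (see [10])
$$U(H)y=s,\qquad U(H)^{-1}\preceq H^{-1}+\frac{yy^T}{b},\qquad \det U(H)=\frac{s^TH^{-1}s}{b}\det H. \tag{2.1}$$

**Lemma 2.1.** *If $H\preceq\omega H'$ with $\omega\ge1$, then $U(H)\preceq\omega U(H')$. Moreover, for $\Gamma>0$,*
$$U(\Gamma I)\succeq(1/\Gamma+\nu)^{-1}I,\qquad U(I/\nu)\preceq2(|s|^2/b)I.$$

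**Proof.** The first claim follows from the definition of $U$ and the second from (2.1).

For the third, note that $1/\nu\le|s|^2/b$. If $s,y$ are linearly dependent, then $U(I/\nu)=I/\nu$. Otherwise $U(I/\nu)$ acts as $I/\nu$ on the orthogonal complement of $s,y$, and its trace is $(N-2)/\nu+2|s|^2/b$. Its two remaining eigenvalues are positive and thus at most $2|s|^2/b$. □

The next lemma measures the effect of changing the initial matrix and of forgetting the oldest couple.

**Lemma 2.2.** *Let $\mathcal U$ be a composition of finitely many BFGS updates (possibly none). Then $\det(\mathcal U(\Gamma I)/\Gamma)$ is a nonincreasing function of $\Gamma>0$, and*
$$\det\mathcal U(\Gamma I)\le(1+\Gamma\nu)\det\mathcal U(U(\Gamma I)). \tag{2.2}$$

**Proof.** We have $\mathcal U(H)=WHW^T+S$, where $W$ and $S\succeq0$ do not depend on $H$. This gives the first claim.

Put $e=y/|y|$ and $\vartheta=\Gamma\nu/(1+\Gamma\nu)$. By (2.1), $U(\Gamma I)\succeq\Gamma(I-\vartheta ee^T)$. With $A=\mathcal U(\Gamma I)$ and $p=\sqrt\Gamma\,We$, it follows that $\mathcal U(U(\Gamma I))\succeq A-\vartheta pp^T$. Since $pp^T\preceq A$, we have $p^TA^{-1}p\le1$. Hence $A-\vartheta pp^T$ is positive definite, with determinant at least $(1-\vartheta)\det A$. □

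## 3 The corrected limited-memory method

We state the method with one additional parameter $\Delta_0$. For $\Delta_0=\infty$ and $\Delta<\infty$ it is exactly Algorithm 4.1 of [12]. To *cancel* the correction means to put $\alpha_k=\beta_k=\theta_k=0$, so that $\bar s_k=s_k$ and $\bar y_k=y_k$.

**Algorithm 3.1**

*Data:* Memory $m\ge1$, parameters $\varepsilon_1,\varepsilon_2$ as in (1.1), thresholds $0<\delta_1\le\delta_2<1$ and bounds $\Delta,\Delta_0\in(1,\infty]$.

*Step 0: Initiation.* Take $x_0\in\mathcal R^N$, $\bar H_0=I$ and $k=0$.

*Step 1: Line search.* Stop if $g_k=0$. Otherwise make a step satisfying (1.1) along $d_k=-\bar H_kg_k$. For $k=0$, put $\bar s_0=s_0$, $\bar y_0=y_0$ and continue with Step 4.

*Step 2: Correction parameters.* Compute
$$\alpha_k=s_k^T\bar y_{k-1}/\bar b_{k-1},\qquad\beta_k=\bar s_{k-1}^Ty_k/\bar b_{k-1},\qquad\theta_k=\alpha_k\beta_k\bar b_{k-1}.$$
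Cancel the correction unless both $0<\theta_k<(1-\delta_1)b_k$ and $|\alpha_k-\beta_k|<\bar b_{k-1}/b_k$. If it is not cancelled, and either $\theta_k<(1-\delta_2)b_k$ or $|\beta_k|>2\sqrt{b_k/\bar b_{k-1}}$, multiply $\beta_k$ by $\sqrt{\alpha_k/\beta_k}$.

*Step 3: Correction.* Form $\bar s_k,\bar y_k$ by (1.2). If $|\bar y_k|>\Delta_0|y_k|$, cancel the correction.

*Step 4: Update.* Let $j=k-\tilde m$. If $|\bar s_j|>\Delta|s_j|$ or $|\bar y_j|>\Delta|y_j|$, replace the stored couple with index $j$ by $(s_k,y_k)$. Define $\bar H_{k+1}$ by (1.3) with the stored couples, increase $k$ by one and return to Step 1.

For $m=1$, the replacement in Step 4 is the same as a cancellation, and we count it as one. We therefore speak of a *replacement in iteration $k$* only for $m\ge2$. It concerns the index $j=k-m+1\ge1$, since the couple with index $0$ is uncorrected.

A replacement affects only the innermost update in $\bar H_{k+1}$, because the couple $j$ is not used afterwards. The symbols $\bar s_j,\bar y_j,\bar b_j,\nu_j,U_j$ will always refer to the couple before any replacement. With these conventions, $\bar H_k\bar y_{k-1}=\bar s_{k-1}$ for all $k\ge1$.

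**Lemma 3.1.** *Let $\delta_0=\delta_1(1-\varepsilon_2)$ and $\theta_0=0$. The matrices $\bar H_k$ are positive definite and*
$$\bar b_k=b_k-\theta_k\ge\delta_1b_k\ge\delta_0\eta_k,\qquad 0<\bar s_k^T\bar B_k\bar s_k=-t_kg_k^T\bar s_k\le t_k\eta_k,\qquad k\ge0, \tag{3.1}$$
$$|\alpha_k|\le t_k/\delta_0,\qquad |\bar y_k-y_k|^2\le\frac{4\theta_k\nu_{k-1}}{1-\delta_2},\qquad k\ge1. \tag{3.2}$$
*If $\delta_1=\delta_2$, then $|\bar y_k-y_k|^2=\theta_k\nu_{k-1}$.*

**Proof.** We use induction on $k$. Without a correction, all claims follow from (1.1) and $\bar B_ks_k=-t_kg_k$.

Suppose that a correction is made. Then $\bar s_k^T\bar y_{k-1}=0$, so $\bar b_k=\bar s_k^Ty_k=b_k-\theta_k>\delta_1b_k$ and $\bar H_{k+1}$ is positive definite. Since $\bar y_{k-1}=\bar B_k\bar s_{k-1}$, the decomposition $s_k=\bar s_k+\alpha_k\bar s_{k-1}$ is $\bar B_k$-orthogonal. Therefore
$$\bar s_k^T\bar B_k\bar s_k=\bar s_k^T\bar B_ks_k\le s_k^T\bar B_ks_k,$$
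which proves (3.1).

Next, $\alpha_k=-t_kg_k^T\bar s_{k-1}/\bar b_{k-1}$. By (3.1) for $k-1$,
$$g_k^T\bar s_{k-1}/\bar b_{k-1}=1+g_{k-1}^T\bar s_{k-1}/\bar b_{k-1}\in[1-1/\delta_0,\,1],$$
which bounds $\alpha_k$.

Finally, $|\bar y_k-y_k|^2=\beta_k^2\bar b_{k-1}\nu_{k-1}$. If $\beta_k$ was rescaled in Step 2, as always happens for $\delta_1=\delta_2$, then $\beta_k^2\bar b_{k-1}=\theta_k$. Otherwise $\beta_k^2\bar b_{k-1}\le4b_k\le4\theta_k/(1-\delta_2)$. □

## 4 Failure for a uniformly convex function

Part (iii) of the proof of Theorem 5.1 in [12] bounds the numbers $\nu_i$ successively along the stored couples, using (1.2) and starting from the oldest couple. After a replacement, the starting bound holds for the substituted couple. However, $\bar y_{k-\tilde m+1}$ was formed from the discarded one. For $m\ge2$ the safeguard thus never interrupts the recursion (1.2). We show that this gap cannot be filled.

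**Theorem 4.1.** *Let $N\ge2$, $m\ge2$, $\Delta\in(1,\infty]$ and $\Delta_0=\infty$. Suppose that, for some $q\in[4/5,1)$,*
$$\varepsilon_1\le(1-q)/2,\qquad\delta_2<q^2/(1+q^2). \tag{4.1}$$
*Then there are a $C^\infty$ function satisfying (1.4), a starting point and stepsizes satisfying (1.1), for which Algorithm 3.1 gives $x_k\to0$ and $|g_k|\ge1$ for all $k$.*

*Moreover, $0<g_{k+1}^Td_k<q|g_k^Td_k|$ for all $k$, so the strong Wolfe conditions hold if $\varepsilon_2\ge q$.*

Like the assertion in [12], this theorem concerns all stepsizes admitted by (1.1). It does not say that a particular line search code will select them.

It suffices to treat $N=2$, since we can add the squares of further variables and start these at zero. We write $x=(\xi,\zeta)$. Except at the starting point, our function will have the same values and gradients at the iterates as $\xi^2/2+\zeta$.

Put
$$\lambda=-q,\qquad a=\frac{q(1+q)}{1+q^2},\qquad r=\frac{1-q^3}{q(1+q^2)},\qquad\rho_k=\frac{(1+q)^2}{1+q^2}\,q^{2k}.$$
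Since $4/5\le q<1$ and $r/(1-q)=1/q+1/(1+q^2)$, we have
$$q<a<1,\qquad a/q<1.1,\qquad0<r<2(1-q)<q,\qquad\rho_k\le2q^{2k}. \tag{4.2}$$
For all integers $k$, define the vectors
$$u_k=a(\lambda^k,\,q^{2k-1}),\qquad v_k=(\lambda^k,\,1),$$
$$\hat s_k=u_k-u_{k-1}/q=-(1+q)(\lambda^{k-1},\,rq^{2k-2}),\qquad\hat y_k=v_k-v_{k-1}=-(1+q)(\lambda^{k-1},\,0).$$
Direct multiplication gives
$$u_k^Tv_k=\rho_k,\qquad u_k^Tv_{k-1}=0,\qquad u_k^Tv_{k-2}=q\rho_{k-1}, \tag{4.3}$$
$$\hat s_k^T\hat y_k=|\hat y_k|^2=(1+q^2)\rho_{k-1},\qquad\hat s_k^Tv_{k-1}=-\rho_{k-1}/q,\qquad u_{k-1}^T\hat y_k=-q\rho_{k-1}. \tag{4.4}$$
The next two lemmas show that the algorithm can reproduce these vectors.

**Lemma 4.1.** *Let (4.1) hold and $\Delta_0=\infty$. If $(\bar s_{k-1},\bar y_{k-1})=c'(u_{k-1},v_{k-1})$ and $(s_k,y_k)=c(\hat s_k,\hat y_k)$ with $0<c\le c'$, then Steps 2 and 3 give $(\bar s_k,\bar y_k)=c(u_k,v_k)$.*

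**Proof.** Let $p=c/c'\le1$. By (4.4), Step 2 starts with $\alpha_k=-p/q$, $\beta_k=-pq$ and $\theta_k=b_k/(1+q^2)$. By (4.1), $0<\theta_k<(1-\delta_2)b_k\le(1-\delta_1)b_k$. Also
$$|\alpha_k-\beta_k|\le\frac1q-q<\frac12<\frac1{p^2(1+q^2)}=\frac{\bar b_{k-1}}{b_k}.$$
Thus the correction is made and $\beta_k$ is changed to $-p$. Now (1.2) gives $\bar s_k=c(\hat s_k+u_{k-1}/q)=cu_k$ and $\bar y_k=c(\hat y_k+v_{k-1})=cv_k$. □

**Lemma 4.2.** *Let $H$ be the BFGS update of a symmetric positive definite matrix $H'$ with the couple $(u_{k-1},v_{k-1})$. Suppose that $h=v_{k-2}^TH'v_{k-2}/\rho_k>1$. If $z=(h+1/q)/(h-1)$ and $g=(\lambda^{k-1}z,1)$, then $-Hg$ is a positive multiple of $\hat s_k$.*

**Proof.** The matrix $V=I-u_{k-1}v_{k-1}^T/\rho_{k-1}$ maps $u_{k-1}$ to $0$ and fixes $u_k$. These two vectors form a basis, so $V=u_kv_{k-2}^T/(q\rho_{k-1})$ by (4.3). Hence
$$H=(u_{k-1}u_{k-1}^T+h\,u_ku_k^T)/\rho_{k-1}.$$
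We have $u_{k-1}^Tg=aq^{2k-2}(z+1/q)$ and $u_k^Tg=-aq^{2k-1}(z-1)$. As $h(z-1)=z+1/q$, we obtain
$$-Hg=\frac{aq^{2k-1}(z+1/q)}{\rho_{k-1}}\,(u_k-u_{k-1}/q).\qquad\square$$

**Proof of Theorem 4.1.** (i) *Auxiliary sequences.* Let $J=\{j\ge1:|v_j|>\Delta|\hat y_j|\}$. The ratio
$$|v_j|^2/|\hat y_j|^2=(q^2+q^{2-2j})/(1+q)^2$$
increases with $j$, so $j\in J$ implies $j+1\in J$. For $j\in J$ the ratio exceeds $1$, whence $q^{2-2j}>2$ and $\rho_j<1$. We also note that
$$|u_j|^2\le2q^{2j}<|\hat s_j|^2,\qquad j\ge1. \tag{4.5}$$

Put $h^*=1/(q^6(1+q^2))+r^2/(q^4\rho_0)$ and $h_1=(1+q^2)/(2q^4)$. For $k\ge2$, put
$$h_k=\begin{cases}h^*+1/\rho_k&\text{if }m=2\text{ and }k-2\in J,\\ q^{-4}&\text{otherwise.}\end{cases}$$
In the first case $1/\rho_k=q^{-4}/\rho_{k-2}>q^{-4}$. Therefore $1<h_1<h_2\le h_3\le\cdots$. Define
$$z_k=\frac{h_k+1/q}{h_k-1},\qquad c_k=\frac{z_k+qz_{k+1}}{1+q}\quad(k\ge1),\qquad c_0=\frac{z_1-q}{1-q}.$$
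The numbers $z_k>1$ are nonincreasing, and $z_1>z_2=(1+q^3)/(1-q^4)>5/2$. Consequently
$$c_0\ge5(z_1-1)>3z_1>7.5,\qquad z_1\ge c_1\ge c_2\ge\cdots>1. \tag{4.6}$$

(ii) *Points and gradients.* For $k\ge1$, let
$$x_k=(\xi_k,\zeta_k)=-\sum_{i\ge k}c_i\hat s_i,\qquad g_k=(\xi_k,1).$$
The first component of the sum telescopes to $\xi_k=\lambda^{k-1}z_k$. Thus $(s_k,y_k)=c_k(\hat s_k,\hat y_k)$ and $x_k\to0$. The numbers $|\xi_k|\le z_1$ decrease strictly, and $0<\zeta_k\le\zeta_1\le z_1r/(1-q)<2z_1$.

Further, let
$$x_0=(\xi_0,\zeta_0)=x_1-c_0u_0,\qquad g_0=g_1-c_0v_0=-(c_0-1)(q,1).$$
Then $s_0=c_0u_0$ is a positive multiple of $-g_0$, and $|g_k|\ge1$ for all $k\ge0$. By (4.2) and (4.6),
$$\xi_0=z_1-c_0a<-z_1,\qquad\zeta_0=\zeta_1-c_0a/q<-c_0/3. \tag{4.7}$$

(iii) *The algorithm follows these points.* Suppose that $\nabla f(x_k)=g_k$ for all $k$. Assume that $x_0,\dots,x_k$, $k\ge1$, have been generated, with $(\bar s_i,\bar y_i)=c_i(u_i,v_i)$ for $i<k$. For $k=1$ this holds by (ii), with a suitable $t_0>0$.

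The matrix $\bar H_k$ is the update of some $H'$ with $(u_{k-1},v_{k-1})$. We claim that $v_{k-2}^TH'v_{k-2}=h_k\rho_k$.

For $k=1$ we have $H'=\gamma_0I=(\rho_0/2)I$, and the claim follows from $|v_{-1}|^2=1+q^{-2}$.

Let $k\ge2$. By (4.5), the couple $k-2$ is replaced in the definition of $\bar H_k$ exactly when $m=2$ and $k-2\in J$. If it is not replaced, then $H'v_{k-2}=u_{k-2}$, and the claim follows from $\rho_{k-2}=q^{-4}\rho_k$.

If it is replaced, then $H'$ is the update of $\gamma_{k-1}I=I$ with $(\hat s_{k-1},\hat y_{k-1})$. By (4.4),
$$v_{k-2}^TH'v_{k-2}=\frac{\rho_{k-2}}{q^2(1+q^2)}+\Big|v_{k-2}+\frac{\hat y_{k-1}}{q(1+q^2)}\Big|^2=\frac{\rho_{k-2}}{q^2(1+q^2)}+r^2q^{2k-4}+1=h_k\rho_k.$$

This proves the claim. By Lemma 4.2, $d_k$ is a positive multiple of $\hat s_k$, so some $t_k>0$ leads to $x_{k+1}$. Lemma 4.1 and (4.6) complete the induction.

(iv) *A smooth curve through the points.* For all large $k$ we have $z_k=Z(\lambda^k)$, where $Z$ is either a constant greater than $1$ or
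$$Z(w)=\frac{1+(h^*+1/q)\rho_0w^2}{1+(h^*-1)\rho_0w^2}.$$
In both cases $Z$ is analytic in a complex disc around $0$, and $Z(0)\ne0$. For large $k$ we then have $\xi_k=X(\lambda^k)$ and $\zeta_k=Y(\lambda^k)$, where
$$X(w)=\frac{wZ(w)}\lambda,\qquad Y(w)=\frac r{q^2}\sum_{i\ge0}(\lambda^iw)^2\big[Z(\lambda^iw)+qZ(\lambda^{i+1}w)\big].$$
The series converges uniformly in a smaller disc, and $X'(0)\ne0$. Hence $Y\circ X^{-1}$ is real analytic near $0$ and maps $\xi_k$ to $\zeta_k$ for all large $k$.

Multiply this function by a cutoff function, and add smooth bumps at the finitely many remaining points $\xi_k$, $k\ge1$, which are distinct and isolated. In view of (4.7), we obtain a compactly supported $C^\infty$ function $\chi$ such that
$$\chi(\xi_k)=\zeta_k\quad(k\ge1),\qquad\chi=0\ \text{near }\xi_0.$$

(v) *The function.* Choose a compactly supported $C^\infty$ function $\sigma$ with $\sigma(\zeta)=\zeta$ near $[0,\zeta_1]$ and $\sup|\sigma''|\,\sup|\chi|\le1/2$. One can take $\sigma(\zeta)=R\sigma_0(\zeta/R)$ with $R$ large, where $\sigma_0$ is smooth, has compact support and is the identity on $[-1,1]$. Put
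$$\Phi(\xi,\zeta)=\zeta^2/2-\sigma(\zeta)\chi(\xi)+\chi(\xi)^2/2.$$
Near $x_k$, $k\ge1$, we have $\Phi=(\zeta-\chi(\xi))^2/2$, so $\Phi$ and $\nabla\Phi$ vanish at these points. Near $x_0$ we have $\Phi=\zeta^2/2$.

All second derivatives of $\Phi$ are bounded in absolute value by some $Q$, and $\Phi_{\zeta\zeta}\ge1/2$. For $\varepsilon_0>0$, the function $F=\xi^2/2+\zeta+\varepsilon_0\Phi$ therefore satisfies
$$p^T\nabla^2F\,p\ge(1-\varepsilon_0Q-4\varepsilon_0Q^2)p_1^2+\varepsilon_0p_2^2/4,\qquad p\in\mathcal R^2.$$
Fix $\varepsilon_0$ so small that $F$ satisfies (1.4) and $(c_0-\varepsilon_0|\zeta_0|)|\zeta_0|>c_0^2/3$. The latter is possible by (4.7).

Let $\varphi$ and $\psi$ vanish on $[-z_1,\infty)$ and $[0,\infty)$, respectively. Let $\varphi''$ and $\psi''$ be smooth nonnegative bumps, supported in $(\xi_0,-z_1)$ and $(\zeta_0,0)$, with integrals $c_0(1-a)$ and $c_0-\varepsilon_0|\zeta_0|$. Both functions are convex and nonnegative. Placing the second bump close to $0$, we ensure $\psi(\zeta_0)\ge c_0^2/3$.

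The function
$$f(\xi,\zeta)=F(\xi,\zeta)+\varphi(\xi)+\psi(\zeta)$$
is $C^\infty$ and satisfies (1.4). For $k\ge1$ we have $f_k=\xi_k^2/2+\zeta_k$ and $\nabla f(x_k)=g_k$. Also $\nabla f(x_0)=(z_1-c_0,1-c_0)=g_0$.

(vi) *The Wolfe conditions.* For $k\ge1$,
$$\eta_k=c_k(1+q)q^{2k-2}(z_k+r),\qquad g_{k+1}^Ts_k=c_k(1+q)q^{2k-2}(qz_{k+1}-r).$$
Since $r<q$ and $1<z_{k+1}\le z_k$, we get $0<g_{k+1}^Ts_k<q\eta_k$. The values and gradients at $x_k,x_{k+1}$ are those of a quadratic polynomial, so
$$f_k-f_{k+1}=(\eta_k-g_{k+1}^Ts_k)/2>(1-q)\eta_k/2\ge\varepsilon_1\eta_k.$$

For $k=0$ we have $\eta_0=(1+q)c_0(c_0-1)$. By (4.6),
$$0<\frac{g_1^Ts_0}{\eta_0}=\frac{1+qz_1}{(1+q^2)(c_0-1)}<\frac{1+z_1}{3z_1-1}<q.$$
Finally, (4.2), (4.6) and (4.7) give
$$f_0-f_1\ge\psi(\zeta_0)-c_0a/q>c_0^2/3-1.1\,c_0>0.18\,c_0^2\ge(1-q^2)c_0^2/2>\varepsilon_1\eta_0.\qquad\square$$

## 5 Global convergence

In the example above, $\nu_k=(1+q^{2k})/\rho_k$ tends to infinity. We now show that the algorithm cannot fail when $\nu_k$ stays bounded, even if uniform convexity is dropped.

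**Assumption 5.1.** *The function $f:\mathcal R^N\to\mathcal R$ is convex and continuously differentiable. The level set $\mathcal L=\{x:f(x)\le f_0\}$ has a finite diameter $D$. For some $L>0$,*
$$|\nabla f(x)-\nabla f(x')|^2\le L(x-x')^T(\nabla f(x)-\nabla f(x')),\qquad x,x'\in\mathcal L. \tag{5.1}$$

Inequality (5.1) holds for every convex function with an $L$-Lipschitz gradient on $\mathcal R^N$, see [9], Theorem 2.1.5. It also holds for every convex $C^2$ function with bounded $\mathcal L$, with $L=\max_{\mathcal L}\|\nabla^2f\|$, as one sees by averaging the Hessian over the segment from $x'$ to $x$. In particular, (1.4) implies Assumption 5.1.

Let $f^*=\min f$ and $e_k=f_k-f^*$. Assumption 5.1 and (1.1) yield
$$|g_k|\ge\frac{e_k}D,\qquad|y_k|\le L|s_k|,\qquad\frac1L\le\gamma_k\le\frac{|s_k|^2}{b_k}\le\frac{D^2}{(1-\varepsilon_2)\eta_k},\qquad\sum_k\eta_k\le\frac{e_0}{\varepsilon_1}. \tag{5.2}$$

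**Lemma 5.1.** *Let Assumption 5.1 hold. In each of the following cases, $\nu_k\le\Lambda$ for all $k$:*

*(a) $\Delta_0<\infty$, with $\Lambda=L\Delta_0^2/\delta_1$;*

*(b) $m=1$ and $\Delta<\infty$, with $\Lambda=L\Delta^2/\delta_1$;*

*(c) $\delta_1=\delta_2=\delta>1/2$, with $\Lambda=L/(\sqrt\delta-\sqrt{1-\delta})^2$.*

**Proof.** In case (a), $|\bar y_k|\le\Delta_0|y_k|$. Hence $\gamma_k\nu_k\le\Delta_0^2/\delta_1$ by (3.1), and we use $\gamma_k\ge1/L$. Case (b) is the same with $\Delta$ in place of $\Delta_0$.

In case (c), Lemma 3.1 and $\theta_k\le(1-\delta)b_k$ give
$$\sqrt{\nu_k}\le\frac{|y_k|+\sqrt{\theta_k\nu_{k-1}}}{\sqrt{\delta b_k}}\le\frac{\sqrt L+\sqrt{1-\delta}\,\sqrt{\nu_{k-1}}}{\sqrt\delta}.$$
The claim follows by induction from $\nu_0\le L$. □

The next lemma adapts Powell's determinant argument [11]. We apply it to comparison matrices, which use the corrected couples without any replacement and a scaling of our choice.

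**Lemma 5.2.** *Let Assumption 5.1 hold, and suppose that iterations $0,\dots,K$, $K\ge1$, have been performed with $\nu_k\le\Lambda$, where $\Lambda\ge L$. Let $1/L\le\Gamma_0\le\cdots\le\Gamma_K$. Define*
$$\omega_k=\begin{cases}\max\{1,\ 2(|s_k|^2/b_k)(1/\Gamma_k+\nu_{k-m+1})\}&\text{if iteration }k\text{ has a replacement},\\ \max\{1,\ \gamma_k/\Gamma_k\}&\text{otherwise},\end{cases}$$
$$T_k=\eta_k\omega_k(1+\Gamma_k\nu_k),\qquad C_1=(m+1)\Lambda/\delta_0,\qquad\kappa_0=L|s_0|^2/b_0.$$
*Then*
$$t_k/\delta_0\le C_1\eta_k/|g_k|^2,\qquad1\le k\le K, \tag{5.3}$$
$$\prod_{k=1}^K\frac{C_1T_k}{|g_k|^2}\ge\frac1{2\kappa_0^2}\Big(\frac{\Gamma_0}{\Gamma_K}\Big)^{m-1}. \tag{5.4}$$

**Proof.** (i) By (2.1), each of the at most $m$ updates forming $\bar H_k$ increases the norm of the inverse by at most $\Lambda$. This is also true for a substituted couple, since $1/\gamma_{k-1}\le L\le\Lambda$. Thus $\bar B_k\preceq(m+1)\Lambda I$ for $k\ge1$. Now (5.3) follows from $\eta_k=t_kg_k^T\bar H_kg_k$.

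(ii) Put
$$R_k=U_k\circ\cdots\circ U_{k-\tilde m}(\Gamma_kI),\qquad P_k=\det(R_k/\Gamma_k).$$
We claim that $\bar H_{k+1}\preceq\omega_kR_k$. Without a replacement, this follows from $\gamma_kI\preceq\omega_k\Gamma_kI$ and Lemma 2.1.

With a replacement, the innermost update in $\bar H_{k+1}$ is that of $\gamma_kI$ with $(s_k,y_k)$. By Lemma 2.1, its result is at most
$$2(|s_k|^2/b_k)I\preceq\omega_kU_{k-m+1}(\Gamma_kI).$$
The remaining updates are common to $\bar H_{k+1}$ and $R_k$, and they preserve this inequality.

(iii) For $k\ge1$ we thus have $R_{k-1}^{-1}\preceq\omega_{k-1}\bar B_k$. By (2.1) and (3.1),
$$\frac{\det U_k(R_{k-1})}{\det R_{k-1}}\le\omega_{k-1}\frac{\bar s_k^T\bar B_k\bar s_k}{\bar b_k}\le\frac{\omega_{k-1}t_k}{\delta_0}.$$
We pass from $U_k(R_{k-1})$ to $R_k$ by forgetting the couple $k-m$, if $k\ge m$, and then increasing $\Gamma_{k-1}$ to $\Gamma_k$. Lemma 2.2 gives
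$$P_k\le P_{k-1}\,\frac{\omega_{k-1}t_k}{\delta_0}\,(1+\Gamma_{k-1}\nu_{k-m}),$$
where the last factor is absent for $k<m$. Forgetting all couples of $R_K$ in turn, we also get
$$1\le P_K\prod_{j=\max(0,K-m+1)}^K(1+\Gamma_K\nu_j).$$
Together these inequalities yield
$$1\le P_0\prod_{k=1}^K\frac{\omega_{k-1}t_k}{\delta_0}\ \prod_{j=0}^K\big(1+\Gamma_{\min(j+m-1,K)}\nu_j\big).$$

(iv) The $j$-th factor of the last product is at most $(1+\Gamma_j\nu_j)\,\Gamma_{\min(j+m-1,K)}/\Gamma_j$. In the product of these ratios, each quotient $\Gamma_{i+1}/\Gamma_i$ occurs at most $m-1$ times. Using (5.3) and $\omega_K\ge1$, we obtain
$$1\le P_0\,\omega_0(1+\Gamma_0\nu_0)\Big(\frac{\Gamma_K}{\Gamma_0}\Big)^{m-1}\prod_{k=1}^K\frac{C_1T_k}{|g_k|^2}.$$
Finally, $P_0(1+\Gamma_0\nu_0)=(|s_0|^2/b_0)(1/\Gamma_0+\nu_0)\le2\kappa_0$ and $\omega_0\le L\gamma_0\le\kappa_0$. □

Replacements remain to be dealt with, because they can make $\omega_k$ large. We show that a replaced couple $j$ must have a very small value $\nu_j$, which compensates for this in (5.4).

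**Theorem 5.1.** *Let Assumption 5.1 hold. Every run of Algorithm 3.1 with $\sup_k\nu_k<\infty$ either terminates at a minimizer or satisfies*
$$\lim_{k\to\infty}f_k=f^*,\qquad\lim_{k\to\infty}|g_k|=0.$$
*In particular, this holds for every run in each of the cases (a), (b), (c) of Lemma 5.1, whatever the remaining parameters are.*

**Proof.** Consider an infinite run, and put $\Lambda=\max(L,\sup_k\nu_k)$. It suffices to prove $e_k\to0$. Indeed, $\mathcal L$ is compact and every accumulation point is then a minimizer, so $g_k\to0$.

Suppose that $\lim e_k>0$. By (5.2), $\inf_k|g_k|>0$ and $\eta_k\to0$. Below, $C$ denotes positive constants which may depend on the run, but not on the iteration index or on the number $\Gamma$ chosen in (iii).

(i) By (3.2) and (5.3), $|\alpha_k|\le C\eta_k\to0$. Since $|\bar s_k|\le D+|\alpha_k||\bar s_{k-1}|$, the vectors $\bar s_k$ are bounded. Hence $\theta_k=\alpha_k\bar s_{k-1}^Ty_k\le C\eta_k|y_k|$. From (1.2) and (3.2) we get
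$$|\bar s_k-s_k|\le C\eta_k,\qquad|\bar y_k-y_k|^2\le C\eta_k|y_k|. \tag{5.5}$$
Since $(1-\varepsilon_2)\eta_k\le b_k\le D|y_k|$, it follows that $|\bar y_k|\le C|y_k|$. Therefore
$$\nu_k\le C|y_k|^2/b_k=C/\gamma_k. \tag{5.6}$$

(ii) Suppose that the couple $j$ is replaced, which happens in iteration $j+m-1$. By (5.5), either $(\Delta-1)|s_j|\le C\eta_j$ or $(\Delta-1)^2|y_j|^2\le C\eta_j|y_j|$. As $|y_j|\le L|s_j|$, both alternatives imply $|y_j|\le C\eta_j$. By (5.6) and (1.1),
$$\nu_j\le C\eta_j\qquad\text{for every replaced couple }j. \tag{5.7}$$

(iii) Fix $\Gamma\ge\max(1,1/L)$ and use $\Gamma_k\equiv\Gamma$ in Lemma 5.2. Let $k$ be so large that $\eta_j\le\Gamma^{-2}$ for all $j\ge k-m+1$.

If iteration $k$ has no replacement, then (5.6) and (5.2) give
$$T_k\le C\eta_k\max(\gamma_k/\Gamma,\ \Gamma/\gamma_k)\le C(1/\Gamma+\Gamma\eta_k)\le C/\Gamma.$$
If it has a replacement, then (5.2) and (5.7) give
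$$\eta_k\omega_k\le\eta_k+C(1/\Gamma+\eta_{k-m+1})\le C/\Gamma,\qquad T_k\le C(1/\Gamma+\nu_k)\le C.$$
If iteration $k+m-1$ has a replacement as well, then (5.7) applies to $j=k$, and again $T_k\le C/\Gamma$.

(iv) Let $E$ be the set of indices $k$ such that iteration $k$ has a replacement and iteration $k+m-1$ has none. The sets $E$ and $E+(m-1)$ are disjoint. Hence $E$ contains at most $(K+m-1)/2$ of the indices $1,\dots,K$.

By (iii), for large $k$ we have $T_k\le C$ on $E$ and $T_k\le C/\Gamma$ outside $E$. Thus
$$\limsup_{K\to\infty}\Big(\prod_{k=1}^K\frac{C_1T_k}{|g_k|^2}\Big)^{1/K}\le\frac C{\sqrt\Gamma}.$$
By (5.4), the left-hand side is at least $1$. This is a contradiction for large $\Gamma$. □

Theorems 4.1 and 5.1 together locate a threshold for the original algorithm.

**Corollary 5.1.** *Consider Algorithm 4.1 of [12] with $N\ge2$, $m\ge2$, $\Delta>1$ and $\delta_1=\delta_2=\delta$. If $\delta>1/2$, it is globally convergent under Assumption 5.1 for all admissible $\varepsilon_1,\varepsilon_2$. If $\delta<1/2$ and $\varepsilon_1$ is sufficiently small, it can converge to a nonstationary point of a $C^\infty$ function satisfying (1.4).*

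**Proof.** The first part is case (c) of Theorem 5.1. For the second, choose $q\in[4/5,1)$ with $q^2/(1+q^2)>\delta$ and apply Theorem 4.1. □

We do not decide the case $\delta=1/2$.

## 6 Rate of convergence

In this section we derive explicit bounds from (5.4). Some of them concern the following two settings, in which no replacement occurs:
$$\Delta_0<\infty,\ \Delta=\infty,\ \Theta=\Delta_0^2/\delta_1,\qquad\text{or}\qquad m=1,\ \Delta<\infty,\ \Theta=\Delta^2/\delta_1. \tag{6.1}$$
In the first setting, the test in Step 3 takes the place of the original safeguard.

Under (6.1), the proof of Lemma 5.1 gives $\gamma_k\nu_k\le\Theta$. We can therefore take $\Lambda=\Theta L$ in Lemma 5.2, and
$$T_k\le2\Theta\,\eta_k\max(\gamma_k/\Gamma_k,\ \Gamma_k/\gamma_k). \tag{6.2}$$
In both theorems below we suppose that $x_{K+1}$ has been generated.

**Theorem 6.1.** *Let Assumption 5.1 hold, let $f$ be strongly convex on $\mathcal L$ with modulus $\mu>0$, and put $\kappa=L/\mu$. Suppose that $\nu_k\le\Lambda$ for all $k$, where $\Lambda\ge L$, as in each case of Lemma 5.1. Then*
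$$e_{K+1}\le e_0\exp\Big(-\frac{\varepsilon_1K}{2A}\Big),\qquad K\ge\log_2(2\kappa^2),$$
*where $A=4(m+1)(\Lambda/L)^3\kappa^2/\delta_0$. Under (6.1), one can take $A=(m+1)\Theta^2\kappa^{3/2}/\delta_0$.*

**Proof.** Strong convexity gives $\gamma_k\le|s_k|^2/b_k\le1/\mu$, $\kappa_0\le\kappa$ and $|g_k|^2\ge2\mu e_k$.

In general, take $\Gamma_k\equiv1/L$. Then $\omega_k\le4\Lambda/\mu$ and $1+\Gamma_k\nu_k\le2\Lambda/L$. Under (6.1), take $\Gamma_k\equiv1/\sqrt{\mu L}$ instead. Then $T_k\le2\Theta\sqrt\kappa\,\eta_k$ by (6.2).

In both cases $C_1T_k/|g_k|^2\le A\eta_k/e_k$. By (5.4) and the inequality between the arithmetic and geometric means,
$$\frac AK\sum_{k=1}^K\frac{\eta_k}{e_k}\ge(2\kappa^2)^{-1/K}\ge\frac12.$$
It remains to use $e_{k+1}\le e_k-\varepsilon_1\eta_k\le e_k\exp(-\varepsilon_1\eta_k/e_k)$. □

Without strong convexity, we let $\Gamma_k$ grow as the error decreases.

**Theorem 6.2.** *Let Assumption 5.1 and (6.1) hold, and put $M=2(m+1)\Theta^2/(\delta_1(1-\varepsilon_2)^2)$. Then*
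$$f_{K+1}-f^*\le LD^2\Big(\frac{6M^2}{\varepsilon_1K}\Big)^{1/3},\qquad K\ge1.$$

**Proof.** Let $\tau_k=e_k/(LD^2)$. The gradient is $L$-Lipschitz on the convex set $\mathcal L$, which contains a minimizer, so $\tau_k\le1/2$.

Suppose that $\tau_{K+1}^3>6M^2/(\varepsilon_1K)$. Then
$$K>96M^2,\qquad\tau_{K+1}>K^{-1/3}. \tag{6.3}$$
Take $\Gamma_k=4M/(L\tau_k^2)$, which is nondecreasing and at least $1/L$. We have $|g_k|\ge LD\tau_k$ and $\varepsilon_1\eta_k\le LD^2(\tau_k-\tau_{k+1})$. Hence (6.2) and (5.2) give
$$\frac{C_1T_k}{|g_k|^2}\le M\Big[\frac1{L\Gamma_k\tau_k^2}+\frac{L\Gamma_k(\tau_k-\tau_{k+1})}{\varepsilon_1\tau_k^2}\Big]=\frac14+\frac{4M^2}{\varepsilon_1}\,\frac{\tau_k-\tau_{k+1}}{\tau_k^4}.$$
Comparison with the integral of $\tau^{-4}$ shows that
$$\sum_{k=1}^K\frac{\tau_k-\tau_{k+1}}{\tau_k^4}\le\frac1{3\tau_{K+1}^3}.$$
The arithmetic mean of the factors in (5.4) is thus less than $1/4+2/9<1/2$, and their product is less than $2^{-K}$.

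On the other hand, $d_0=-g_0$ gives $b_0\ge(1-\varepsilon_2)|g_0||s_0|$, so $\kappa_0\le1/((1-\varepsilon_2)\tau_0)$. By (6.3), the right-hand side of (5.4) is at least
$$\frac{(1-\varepsilon_2)^2\tau_0^2}2\Big(\frac{\tau_K}{\tau_0}\Big)^{2m-2}\ge\frac{\tau_{K+1}^{2m}}M\ge K^{-1-2m/3}\ge K^{-M}.$$
Therefore $K<M\log_2K\le2M\sqrt K$, that is, $K<4M^2$. This contradicts (6.3). □

We do not claim that the exponents in Theorems 6.1 and 6.2 are optimal.
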